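# Covariance Matrix Estimation Without a Loss Function: Are the Population Eigenvalues Good Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal nonlinear shrinkage requires the user to choose a loss function. We study an estimator that requires no such choice: it keeps the sample eigenvectors and substitutes consistent estimates of the population eigenvalues. We work under large-dimensional asymptotics, with $p/n\to c\in(0,1)$, linearly transformed i.i.d. variates with twelve moments, and an arbitrary limiting population spectrum bounded away from zero and infinity. The limiting loss of substitution never exceeds that of the sample covariance matrix under nine of the twelve loss functions of Ledoit and Wolf (2019), including the Frobenius, Stein, Minimum Variance, and Log-Euclidean losses. It is also at most twice that of optimal nonlinear shrinkage under all Generalized Frobenius losses at once, and no shrinkage function can guarantee a smaller factor. The main tool is a new inequality for the angles between sample and population eigenvectors, which needs no spectral gap. The comparison with the sample covariance matrix is sharp under Stein's loss and can fail under the Quadratic loss.

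KEY WORDS: Eigenvalue substitution, large-dimensional asymptotics, operator monotone functions, rotation equivariance.

JEL CLASSIFICATION NOS: C13.

## 1 Introduction

Since Stein (1986), the standard way to improve on the sample covariance matrix without structural assumptions has been to keep its eigenvectors and modify its eigenvalues. The best modification depends on the loss function. Ledoit and Wolf (2019) show how strongly: twelve losses lead to seven different formulas, and two infinite families of losses lead to infinitely many more.

Yet one estimate often serves several purposes, and tailoring it to the wrong one can be costly. In Table 6.1 of that paper, the estimator designed for the Quadratic loss does worse than the sample covariance matrix under the Frobenius loss. We show below that even the estimator designed for Stein's loss can do worse by an arbitrarily large factor. What, then, should be reported by someone who does not know the loss function?

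All of these optimal formulas start from the same estimate of the population eigenvalues, which they then average in different ways. So it is natural to ask what happens if the averaging is left out. The resulting estimator is known as *eigenvalue substitution*; see the review of Bun et al. (2017). It is generally suboptimal, because the variance along a sample eigenvector is not the corresponding population eigenvalue (Ledoit and Wolf, 2015). It is not even clear that it helps. Substitution projects the sample covariance matrix onto a nonconvex set, and for squared Frobenius error the triangle inequality only says that this at most quadruples the loss.

We prove that, when $p/n\to c\in(0,1)$ and under the assumptions of Section 3, substitution does not increase the limiting loss, whatever the population spectrum. This holds under nine of the twelve losses, and under a continuum of losses joining Stein's loss to its inverse. It follows from a general inequality: a corrected form of the classical fixed-dimension perturbation formula is an *upper bound* in large dimensions. We also prove that substitution is within a factor of two of optimal shrinkage over the whole Generalized Frobenius family, and that this factor cannot be improved.

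The closest earlier work is as follows. Ledoit and Péché (2011) find the limiting angles between sample and population eigenvectors, which are our starting point. Ding et al. (2024) and Lin and Pan (2026) extend this to individual eigenvectors. These formulas involve the solution of an implicit equation, and they do not by themselves rank two suboptimal estimators. Mestre (2008) obtains explicit formulas for finitely many well-separated population eigenvalues, in terms of the zeros of the function (3.4) below. Reiss and Wahl (2020) give gap-free bounds for principal components up to multiplicative constants, whereas our question turns on the exact constant. In the spiked model, Donoho et al. (2018) show that substitution is optimal under the operator norm loss. We know of no earlier dominance result for substitution with a general spectrum.

Section 2 describes the problem in finite samples. Section 3 sets out the asymptotic framework. Section 4 states the main results, and Section 5 examines their limits. Section 6 concludes. Proofs are in the appendix.

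## 2 Analysis in Finite Samples

### 2.1 Basic Setup

The population covariance matrix is $\Sigma=\sum_{j=1}^p\tau_jv_jv_j'$. The sample covariance matrix of $n$ observations is $S=\sum_{i=1}^p\lambda_iu_iu_i'$. All eigenvalues are sorted in nondecreasing order.

**Definition 2.1 (Substitution).** *Given estimates $\hat\tau_1\le\dots\le\hat\tau_p$ of the population eigenvalues, the substitution estimator is $\hat S:=\sum_{i=1}^p\hat\tau_iu_iu_i'$.*

### 2.2 A Class of Loss Functions

For an estimator $\tilde S=\sum_id_iu_iu_i'$, eleven of the twelve losses take, up to normalization, the form
$$\mathcal L(\Sigma,\tilde S)=\frac1p\sum_{i,j}\ell(\tau_j,d_i)\,(u_i'v_j)^2. \tag{2.1}$$
The twelfth is the Minimum Variance loss,
$$p\,\mathsf{Tr}[\tilde S^{-1}\Sigma\tilde S^{-1}]\big/\big(\mathsf{Tr}[\tilde S^{-1}]\big)^2-p/\mathsf{Tr}[\Sigma^{-1}].$$

A function $\gamma$ on $(0,\infty)$ is *operator monotone* if $0\prec A\preceq A'$ implies $\gamma(A)\preceq\gamma(A')$ in every dimension. Examples are $\log t$ and $t^a/a$ for $0<|a|\le1$.

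**Definition 2.2 (Loewner Loss).** *The loss (2.1) is a Loewner loss if*
$$\ell(t,d)=\int_t^d[\gamma(r)-\gamma(t)]\,g'(r)\,dr, \tag{2.2}$$
*where $\gamma$ is operator monotone, and $g$ is nondecreasing and continuously differentiable.*

| Name | $\ell(t,d)$ | $\gamma(t)$ | $g(d)$ |
|---|---|---|---|
| Frobenius | $(d-t)^2$ | $t$ | $2d$ |
| Inverse Stein | $t/d-1-\log(t/d)$ | $t$ | $-1/d$ |
| Disutility | $(d-t)^2/(td^2)$ | $t$ | $-1/d^2$ |
| Stein | $d/t-1-\log(d/t)$ | $-1/t$ | $d$ |
| Inverse Frobenius | $(1/d-1/t)^2$ | $-1/t$ | $-2/d$ |
| Weighted Frobenius | $(d-t)^2/t$ | $-1/t$ | $d^2$ |
| Log-Euclidean | $\log^2(d/t)$ | $\log t$ | $2\log d$ |
| Fréchet | $(\sqrt d-\sqrt t)^2$ | $\sqrt t$ | $2\sqrt d$ |

Table 2.1: Eight Loewner losses.

The Symmetrized Stein loss, $(d-t)^2/(td)$, is the sum of two Loewner losses. The Quadratic loss, $(d/t-1)^2$, and the Inverse Quadratic loss, $(t/d-1)^2$, lie outside the class.

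The class also contains the Generalized Kullback-Leibler losses based on powers:
$$\ell_a(t,d):=\frac{(d/t)^a-1-a\log(d/t)}{a^2},\qquad a\in[-1,1]. \tag{2.3}$$
Here $\gamma(t)=-t^{-a}/a$ and $g(d)=d^a/a$. The values $a=1$ and $a=-1$ give the Stein and Inverse Stein losses. The limit $a=0$ gives half the Log-Euclidean loss.

### 2.3 Preview of General Result

For fixed $p$, Gaussian data, and distinct eigenvalues, $\sqrt n\,u_i'v_j$ has asymptotic variance $\tau_i\tau_j/(\tau_i-\tau_j)^2$ when $i\ne j$ (Anderson, 1963). Let $H$ denote the distribution of the population eigenvalues. This suggests that the loss of substitution is approximately
$$\iint\ell(t,x)\frac{t}{(x-t)^2}\;c\,x\,dH(x)\,dH(t). \tag{2.4}$$
The derivation is invalid in large dimensions, where it can assign squared cosines greater than one. Nevertheless, for Loewner losses, (2.4) becomes a valid upper bound once $c\,x\,dH(x)$ is replaced with an explicit measure $\xi(x)\,dx$ of the same total mass.

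## 3 Large-Dimensional Asymptotic Framework

### 3.1 Assumptions

We suppress the dependence on $n$.

**Assumption 1 (Dimension).** *$p/n\to c\in(0,1)$.*

**Assumption 2 (Population Covariance Matrix).** *$\Sigma$ is nonrandom. Its eigenvalues lie in a fixed interval $[h_1,h_2]$, where $0<h_1<h_2<\infty$, and their empirical distribution converges weakly to $H$.*

**Assumption 3 (Data Generating Process).** *$S=\Sigma^{1/2}Z'Z\Sigma^{1/2}/n$, where $Z$ is the leading $n\times p$ block of an array of i.i.d. variables with mean zero, variance one, and finite twelfth moment.*

**Assumption 4 (Spectrum Estimator).** *Almost surely, the empirical distribution of the $\hat\tau_i$ converges weakly to $H$, and the $\hat\tau_i$ eventually stay in a compact subset of $(0,\infty)$.*

### 3.2 Sample and Population Eigenvectors

Let $\Theta_n$ be the probability measure that puts mass $(u_i'v_j)^2/p$ at $(\lambda_i,\tau_j)$.

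**Theorem 3.1 (Silverstein, 1995; Silverstein and Choi, 1995; Ledoit and Péché, 2011).** *Under Assumptions 1–3, $\Theta_n$ almost surely converges weakly to the law of a pair $(X,T)$ with marginals $F$ and $H$. The Stieltjes transform $m(z):=\mathbb E[(X-z)^{-1}]$ extends continuously from $\mathbb C^+$ to $(0,\infty)$, and $F$ has density $\mathsf{Im}[m]/\pi$. For $H$-almost every $t$,*
$$\mathbb E\Big[\frac1{X-z}\,\Big|\,T=t\Big]=\frac1{t[1-c-czm(z)]-z}\qquad\forall z\in\mathbb C^+. \tag{3.1}$$
*The density of $(X,T)$ with respect to $F\otimes H$ is*
$$\theta(x,t):=\frac{cxt}{|t[1-c-cxm(x)]-x|^2}. \tag{3.2}$$

By Bai and Yin (1993), almost surely all limit points of the sample eigenvalues lie in $[(1-\sqrt c)^2h_1,(1+\sqrt c)^2h_2]$. So does the support of $F$.

For a shrinkage function $\varphi$, write
$$L(\varphi):=\mathbb E\,\ell(T,\varphi(X)),\qquad\text{and let}\qquad q:=H^{-1}\circ F, \tag{3.3}$$
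where $H^{-1}$ is the quantile function. Since $F$ is continuous, $q(X)$ has the same law as $T$.

**Proposition 3.1.** *Under Assumptions 1–4, if $\ell$ is continuous, then almost surely $\mathcal L(\Sigma,\hat S)\to L(q)$ and $\mathcal L(\Sigma,S)\to L(\mathrm{id})$.*

**Remark 3.1.** The true eigenvalues satisfy Assumption 4. When $\mathsf{Supp}(H)$ is a finite union of closed intervals, so does the QuEST estimator of Ledoit and Wolf (2015), truncated to $[\lambda_1,\lambda_p]$. They prove that $p^{-1}\sum_i(\hat\tau_i-\tau_i)^2\to0$ almost surely. Truncation preserves the weak limit because (3.1) gives $\mathbb E[X|T]=T$, so $\mathsf{Supp}(H)$ lies in the convex hull of $\mathsf{Supp}(F)$. ■

### 3.3 The Spectral Shift Function

Define
$$y(w):=1+c\int\frac{t}{w-t}\,dH(t). \tag{3.4}$$
This function maps $\mathbb C^+$ into the lower half-plane and tends to one at infinity. It is positive on the real line outside $[(1-c)h_1,h_2]$. The Herglotz representation of $-\log y$ therefore gives
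$$\log y(w)=\int\frac{\xi(x)}{w-x}\,dx,\qquad \xi(x):=-\frac1\pi\arg y(x+i0)\in[0,1], \tag{3.5}$$
with $\xi$ supported in that interval. This is Krein's spectral shift function; see Kerov (1998).

Write $\mu_k:=\int t^k\,dH(t)$ and $\rho:=1/(1-c)$. Expanding (3.5) at infinity and at zero gives
$$\int\xi(x)\,dx=c\mu_1,\qquad\int\frac{\xi(x)}x\,dx=\log\rho,\qquad\int\frac{\xi(x)}{x^2}\,dx=c\rho\mu_{-1}. \tag{3.6}$$

## 4 Asymptotic Performance of Eigenvalue Substitution

### 4.1 A General Upper Bound

**Theorem 4.1 (Loewner Losses).** *Under Assumptions 1–4, every Loewner loss satisfies*
$$\boxed{\,L(q)\le B(\ell):=\iint\ell(t,x)\frac{t}{(x-t)^2}\,\xi(x)\,dx\,dH(t).\,} \tag{4.1}$$

The right-hand side is explicit in $H$ and $c$: no equation has to be solved. The integrand is bounded because $\ell$ vanishes to second order on the diagonal.

### 4.2 Comparison with the Sample Covariance Matrix

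**Theorem 4.2 (Dominance).** *Under Assumptions 1–4, the limiting loss of $\hat S$ is at most that of $S$ under each of the nine losses in Table 4.1, and under $\ell_a$ for every $a\in[-1,1]$. More precisely, the bounds and margins of Table 4.1 hold. Under the Fréchet loss,*
$$L(q)\le\frac{\log\rho}{2(1-\sqrt{1-c})}\,L(\mathrm{id}). \tag{4.2}$$

| Loss | Bound on limiting loss of $\hat S$ | Limiting loss of $S$ minus bound |
|---|---|---|
| Frobenius | $c\mu_1^2$ | $0$ |
| Weighted Frobenius | $c\mu_1$ | $0$ |
| Minimum Variance | $c\rho/\mu_{-1}$ | $0$ |
| Stein | $1-(\log\rho)/(c\rho)$ | $0$ |
| Inverse Stein | $(\log\rho)/c-1$ | $\rho-1-\log\rho$ |
| Symmetrized Stein | $\log\rho$ | $\rho-1-\log\rho$ |
| Inverse Frobenius | $c\rho\mu_{-1}^2$ | $c\rho(\rho^2-1)\mu_{-1}^2+(\rho-1)^2\mu_{-2}$ |
| Disutility | $c\rho\mu_{-1}$ | $(\rho-1)^2(\rho+2)\mu_{-1}$ |
| Log-Euclidean | $2B(\ell_0)$ | $\int_0^1\log^2(1-cu)\,du$ |

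Table 4.1: Substitution against the sample covariance matrix.

In the first four rows, the bound equals the loss of the sample covariance matrix for every $H$. Any larger constant in Theorem 4.1 would therefore have been of no use there. In the other five rows the improvement is strict, and in three of them the guaranteed margin does not depend on the spectrum. The factor in (4.2) is about 1.18 when $c=1/2$.

### 4.3 Comparison with Optimal Nonlinear Shrinkage

For any continuous and strictly monotone $\gamma$, the Generalized Frobenius loss $\|\gamma(\Sigma)-\gamma(\tilde S)\|_F^2/p$ corresponds to
$$L_\gamma(\varphi):=\mathbb E[\gamma(T)-\gamma(\varphi(X))]^2.$$
Its minimum $L_\gamma^*$ is attained at $\varphi(x)=\gamma^{-1}(\mathbb E[\gamma(T)|X=x])$. This is the optimal formula of Ledoit and Wolf (2019, Theorem 4.5).

**Theorem 4.3 (Price of Not Knowing the Loss).** *Suppose Assumptions 1–4 hold.*

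*a. $L_\gamma(q)\le2L_\gamma^*$ for every continuous and strictly monotone $\gamma$.*

*b. For every $c\in(0,1)$ and $K<2$, there is an $H$ with the following property: for every measurable $\varphi:(0,\infty)\to(0,\infty)$, some smooth and strictly increasing $\gamma$ satisfies $L_\gamma(\varphi)>KL_\gamma^*$.*

Thus substitution has the smallest possible worst-case loss ratio over this family, even among shrinkage functions that know $H$. A factor of two is familiar as the cost of sampling from a conditional distribution instead of acting optimally on it (Cover and Hart, 1967; Blau and Michaeli, 2018). Here one deterministic function achieves it for all $\gamma$.

## 5 Limits of the Comparison

An estimator tailored to one loss need not enjoy any guarantee like Theorem 4.2 under another. Let $\varphi^*(x):=1/\mathbb E[T^{-1}|X=x]$ be the optimal formula for Stein's loss.

**Proposition 5.1.** *Under Assumptions 1–3 and the Frobenius loss,*
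$$\sqrt{L(\varphi^*)/L(\mathrm{id})}\;\ge\;\frac{\sqrt{c\mu_2}}{4\mu_1}-1.$$
*For each $c$, the right-hand side is unbounded over $H$.*

Substitution has limits of its own.

**Proposition 5.2.** *Fix $c\in(0,1)$, and let $H$ range over finitely supported laws on $(0,\infty)$.*

*a. Under Stein's loss, $\sup_HL(q)/L(\mathrm{id})=1$.*

*b. Under the Quadratic loss, $\sup_HL(q)/L(\mathrm{id})\ge1/(1-c/2)>1$.*

## 6 Conclusion

For $p/n\to c\in(0,1)$, and under Assumptions 1–4, we have

- bounded the limiting loss of eigenvalue substitution by an explicit integral for all Loewner losses;
- shown that substitution is asymptotically no worse than the sample covariance matrix under nine standard losses, and that it can be worse under a tenth;
- and shown that it attains the best possible worst-case factor, two, over the Generalized Frobenius family.

We have not decided whether dominance holds under the Fréchet and Inverse Quadratic losses, and we have not treated the singular case $p>n$.

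A researcher who knows the loss function should still use the formula designed for it. One who does not can report the estimated population eigenvalues together with the sample eigenvectors, and retain the guarantees above.

## A Preliminaries

### A.1 A Change of Variable

For $z\in\mathbb C^+$, put $w(z):=z/[1-c-czm(z)]$. This lies in $\mathbb C^+$, because $-1/w=-(1-c)/z+cm(z)$ does. Averaging (3.1) over $t$ gives $1-c-czm(z)=y(w(z))$, so $z=w\,y(w)$.

For every $w\in\mathbb C^+$,
$$\mathsf{Im}[w\,y(w)]=[1-D(w)]\,\mathsf{Im}[w],\qquad D(w):=c\int\frac{t^2}{|w-t|^2}\,dH(t). \tag{A.1}$$
Hence $D(w(z))<1$, and the Cauchy-Schwarz inequality gives $|y(w(z))-1|\le\sqrt c$.

It follows that $w(\cdot)$ extends continuously to $x>0$. The extension satisfies $|x/w(x)-1|\le\sqrt c$ and, by Fatou's lemma, $D(w(x))\le1$. In particular, $w(x)$ is positive whenever it is real.

Where $F'(x)>0$, we have $w=w(x)\in\mathbb C^+$ and $D(w)=1$. Writing $y=y(w)=x/w$, we also have
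$$\mathsf{Im}[y]=-\pi c\,xF'(x),\qquad\theta(x,t)=\frac{c\,t\,|w|^2}{x\,|w-t|^2}=\frac{\mathsf{Im}[ct/(w-t)]}{\mathsf{Im}[y]}. \tag{A.2}$$

Finally, $\omega\mapsto\omega y(-\omega)$ is an increasing bijection of $(0,\infty)$. Letting $z\to-\sigma$ in (3.1) yields
$$\mathbb E\Big[\frac{\sigma}{X+\sigma}\,\Big|\,T\Big]=\frac{\omega}{T+\omega}\qquad\text{for }\sigma=\omega\,y(-\omega). \tag{A.3}$$

### A.2 Proof of Proposition 3.1

The claim for $S$ follows from Theorem 3.1, since all eigenvalues eventually lie in a compact subset of $(0,\infty)$.

For $\hat S$, continuity of $F$ gives $\max_i|i/p-F(\lambda_i)|\to0$. The estimate $\hat\tau_i$ is the value at $i/p$ of the empirical quantile function of the estimates. These monotone functions converge to $H^{-1}(u)$ along any sequence of arguments tending to a continuity point $u$ of $H^{-1}$. Since $F(X)$ is uniform, it is almost surely such a point. By the extended continuous mapping theorem, the measure with mass $(u_i'v_j)^2/p$ at $(\tau_j,\hat\tau_i)$ converges weakly to the law of $(T,q(X))$. ■

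### A.3 Reduction to Smooth Spectra

Call $H$ *smooth* if it has a polynomial density $h$ that is strictly positive on $[h_1,h_2]$. Smooth laws are weakly dense among the laws on this interval.

Suppose $H_k\to H$ weakly. Then $y_k\to y$ locally uniformly on the negative half-line. By (A.3),
$$\mathbb E[f(T_k)/(X_k+\sigma)]\to\mathbb E[f(T)/(X+\sigma)]$$
for every continuous $f$ and every $\sigma>0$. All supports lie in a fixed compact set, so $(X_k,T_k)\to(X,T)$ in law. The argument of Section A.2 then gives $(X_k,T_k,q_k(X_k))\to(X,T,q(X))$ in law.

Likewise, (3.5) gives $\xi_k(x)dx\to\xi(x)dx$ weakly. For a Loewner loss, $\ell(t,x)/(x-t)^2$ extends continuously to the diagonal. Both sides of (4.1) are therefore continuous in $H$, and it suffices to prove (4.1) for smooth $H$.

For smooth $H$, we have $D=\infty$ on $[h_1,h_2]$, so $w(x)$ avoids this interval. Thus $w(x)$ is a continuous inverse of the nonconstant holomorphic function $w\,y(w)$. In particular, it is analytic in $x$ outside a locally finite set.

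## B Proof of Theorem 4.1

By Loewner's theorem (Bhatia, 1997, Chapter V), an operator monotone function has the form
$$\text{constant}+\beta_0t+\int_{[0,\infty)}\Big[\frac1{1+\sigma}-\frac1{t+\sigma}\Big]\,d\nu(\sigma),$$
with $\beta_0\ge0$ and $\nu$ a positive measure. Both sides of (4.1) are linear in $\gamma$ and unaffected by additive constants. The functions $t$ and $-1/t$ are locally $C^1$ limits of increasing affine transforms of $t/(t+\sigma)$. So throughout this appendix we may take $H$ smooth and
$$\gamma(t)=\frac t{t+\sigma},\qquad\sigma>0,\qquad\eta:=y(-\sigma)>0.$$

The plan is to join each sample quantile to the matching population quantile by a curve in $\mathbb C^+$, and to find a quantity that is monotone along the curve. The interpolation $w\,y(w)^s$ is that of free multiplicative convolution semigroups (Belinschi and Bercovici, 2005). The auxiliary variable $\zeta$ is inspired by the kinetic formulation of conservation laws (Lions et al., 1994). No result from either theory is needed.

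Logarithms and powers are principal values on $\mathbb S:=\mathbb C\setminus(-\infty,0]$. Integrals starting at $1$ run along straight segments.

### B.1 Two Lemmas

**Lemma B.1.** *Let $\mathsf{Im}[y]<0$ and $v(y):=\mathsf{Im}[y\log y-y]/\mathsf{Im}[y]$. For every $b\ge0$,*
$$\mathsf{Im}\int_1^y\frac{v(y)-\log\zeta}{(\zeta+b)^2}\,d\zeta\ge0.$$

**Proof.** By continuity we may take $b>0$. By conjugation, it is equivalent to take $y\in\mathbb C^+$ and show that
$$I:=\mathsf{Im}\int_1^y\frac{\log\zeta-v}{(\zeta+b)^2}\,d\zeta\ge0.$$
An antiderivative of the integrand is $b^{-1}[(\log\zeta-v)\,\zeta/(\zeta+b)-\log(\zeta+b)]$.

Put $\alpha:=\arg y$ and $\alpha_b:=\arg(y+b)\in(0,\alpha)$. Then
$$\log y-v=1-\frac{\alpha}{\sin\alpha}e^{-i\alpha},\qquad\frac y{y+b}=\frac{\sin\alpha_b}{\sin\alpha}e^{i(\alpha-\alpha_b)}.$$
Therefore
$$bI=\frac{\sin\alpha_b\,\sin(\alpha-\alpha_b)}{\sin\alpha}+\frac{\alpha\sin^2\alpha_b}{\sin^2\alpha}-\alpha_b=\sin^2\alpha_b\,[J(\alpha)-J(\alpha_b)],$$
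where $J(\alpha):=\alpha/\sin^2\alpha-\cot\alpha$. Finally, $J'(\alpha)=2(1-\alpha\cot\alpha)/\sin^2\alpha>0$ on $(0,\pi)$. ■

**Lemma B.2.** *Let $g$ be continuously differentiable, not necessarily monotone, and let $\ell$ be given by (2.2). Then*
$$B(\ell)=\int g(t)\,t\gamma'(t)\,dH(t)-\frac\eta c\int g(x)\gamma'(x)\xi(x)\,dx. \tag{B.1}$$

**Proof.** Let $A$ and $C$ be the images under $\gamma$ of the measures $t\gamma'(t)dH(t)$ and $\gamma'(x)\xi(x)dx$. For $r>1$, define $w<-\sigma$ by $\gamma(w)=r$. Since $\gamma'(t)/(r-\gamma(t))=1/(w-t)+1/(t+\sigma)$,
$$\hat A(r):=\int\frac{dA(a)}{r-a}=\frac{y(w)-\eta}c,\qquad\hat C(r):=\int\frac{dC(b)}{r-b}=\log\frac{y(w)}\eta.$$
Differentiating in $r$ gives $\hat A'-(\eta/c)\hat C'=\hat A\,\hat C'$.

Take $g=1/(r-\gamma)$. The right-hand side of (B.1) is then $\hat A-(\eta/c)\hat C$. For the left-hand side, put $a=\gamma(t)$ and $b=\gamma(x)$. Then
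$$(b-a)^2=\gamma'(t)\gamma'(x)(x-t)^2,\qquad\frac{\partial\ell(t,x)}{\partial r}=-\frac{(b-a)^2}{(r-a)(r-b)^2}.$$
Hence $\partial B(\ell)/\partial r=\hat A\,\hat C'$. The two sides of (B.1) have the same derivative and vanish at $r=\infty$, so they agree.

Expanding in powers of $1/r$ proves (B.1) when $g$ is a polynomial in $\gamma$. Such functions are dense in $C^1[(1-c)h_1,h_2]$, and both sides are continuous in that norm. ■

### B.2 The Key Inequality

**Proposition B.1.** *For almost every $b\in(h_1,h_2)$,*
$$\mathbb E\big[\gamma(T)\,\mathbb 1_{\{q(X)>b\}}\big]\ge\int_b^\infty[\gamma(t)-t\gamma'(t)]\,dH(t)+\frac\eta c\int_b^\infty\gamma'(x)\xi(x)\,dx. \tag{B.2}$$

**Proof.** *Step 1: Coordinates.* For $w\in\mathbb C^+$, write $y=y(w)$ and define
$$\beta:=\arg w,\qquad\alpha:=-\arg y\in(0,\pi),\qquad s:=\beta/\alpha,\qquad x:=w\,y^s>0.$$
By (A.1), the set $\Omega:=\{w\in\mathbb C^+:s\le1\}$ equals $\{w\in\mathbb C^+:D(w)\ge1\}$. It is bounded. Its closure misses $(-\infty,0]$, where $D\le c$.

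On $\Omega$,
$$\Big|\frac{s\,w\,y'(w)}{y}\Big|<\frac{s|w|}{|y|}\,c\int\frac{t\,dH(t)}{|w-t|^2}=\frac{(\sin\alpha)/\alpha}{(\sin\beta)/\beta}\le1. \tag{B.3}$$
The first inequality is strict because $\arg(w-t)$ varies with $t$. Moreover,
$$d\log x-\log y\,ds=\Big(1+\frac{swy'}{y}\Big)\frac{dw}w.$$
So $(\log x,s)$ are local coordinates on an open neighborhood of $\Omega$ in $\mathbb C^+$.

*Step 2: Two potentials.* Consider the functions
$$\psi_0(w,\zeta):=1,\qquad\psi_1(w,\zeta):=\frac{w(w+\sigma\eta/\zeta)}{(w+\sigma)^2},$$
which are holomorphic on $\mathbb S\times\mathbb S$. For $k=0,1$, put
$$P_k(w,y):=\int_1^y\psi_k(w,\zeta)\,d\zeta,\qquad R_k(w,\zeta):=\int_1^w\psi_k(u,\zeta)\,\frac{du}u.$$
Fix a real $w_1>h_2$, and define for $w\in\mathbb C^+$
$$G_k(w):=\mathsf{Im}\Big\{\int_{w_1}^wP_k(u,y(u))\,\frac{du}u+\int_1^y\big[R_k(x\zeta^{-s},\zeta)-R_k(w,\zeta)\big]\,d\zeta\Big\}. \tag{B.4}$$
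The first integral runs through $\mathbb C^+$. In the second, $\arg(x\zeta^{-s})\in[0,\beta]$, so the integrand is well defined.

That integrand vanishes at $\zeta=y$, so the endpoint contributes nothing to the differential. The contribution of $-R_k(w,\zeta)$ is $-P_k(w,y)\,dw/w$, which cancels the differential of the first integral. What remains is
$$dG_k=\mathsf{Im}\int_1^y\psi_k(x\zeta^{-s},\zeta)\,\big(d\log x-\log\zeta\;ds\big)\,d\zeta. \tag{B.5}$$

*Step 3: Values at $s=1$.* Let $M(x):=\mathbb E[\gamma(T)|X=x]$. Where $F'(x)>0$, the point $w=w(x)$ has $s=1$ and $w=x/y$. Partial fractions give
$$c\int\frac{\gamma(t)\,t}{w-t}\,dH(t)=y-1-\frac{\sigma(y-\eta)}{w+\sigma}=\frac{y(x+\sigma\eta)}{x+\sigma y}-1.$$
For fixed $x$, the last expression is real at $y=1$, and its derivative in $y$ is $\psi_1(x/y,y)$. So (A.2) yields
$$\mathsf{Im}\int_1^y\psi_1(x/\zeta,\zeta)\,d\zeta=M(x)\,\mathsf{Im}[y]=-\pi c\,xM(x)F'(x).$$

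With $s$ held at one, formulas (B.4) and (B.5) also make sense where $w(x)$ is real. Indeed, there $w$ and $y$ are positive and $w\notin[h_1,h_2]$, and the differential vanishes. Thus $G_k(w(x))$ is continuous and piecewise smooth in $x>0$. It is zero for large $x$, where $w(x)$ is real and exceeds $h_2$. Integrating (B.5) gives
$$G_0(w(x))=\pi c\,[1-F(x)],\qquad G_1(w(x))=\pi c\int_x^\infty M\,dF. \tag{B.6}$$

*Step 4: Monotonicity.* Consider the vector field $\partial_s+v(y)\,\partial_{\log x}$, with $v$ as in Lemma B.1. By (B.5), $G_0$ is constant along its integral curves, and
$$\frac{dG_1}{ds}=\mathsf{Im}\int_1^y\psi_1(x\zeta^{-s},\zeta)\,[v(y)-\log\zeta]\,d\zeta.$$
Now $\psi_1(x\zeta^{-s},\zeta)=x^2f_1(\zeta)^2+x\sigma\eta f_1(\zeta)f_2(\zeta)$, where
$$f_1(\zeta):=\frac1{x+\sigma\zeta^s},\qquad f_2(\zeta):=\frac1{x\zeta^{1-s}+\sigma\zeta}.$$
For $0<s\le1$, each $f_j$ is holomorphic on $\mathbb S$, is positive on $(0,\infty)$, vanishes at $+\infty$, and maps $\mathbb C^+$ into the lower half-plane. It is therefore a Stieltjes function, $f_j(\zeta)=\int_{[0,\infty)}(\zeta+b)^{-1}d\nu_j(b)$ with $\nu_j\ge0$ (Schilling et al., 2012, Chapter 7). Since
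$$\frac1{(\zeta+b)(\zeta+b')}=\int_0^1\frac{du}{[\zeta+ub+(1-u)b']^2},$$
the function $\zeta\mapsto\psi_1(x\zeta^{-s},\zeta)$ is a positive mixture of the functions $(\zeta+b)^{-2}$, $b\ge0$. Lemma B.1 gives $dG_1/ds\ge0$ on $\Omega$.

*Step 5: Where the curves end.* Fix $x_0$ with $F'(x_0)>0$. Follow the maximal integral curve from $w(x_0)$ in the direction of decreasing $s$. It stays in $\Omega$, and its lifetime is finite because $s>0$. So it leaves each of the compact sets $\Omega\cap\{\mathsf{Im}[w]\ge\varepsilon\}$. Along some sequence it therefore converges to a real point $b>0$.

For $k=0$, formula (B.4) reads
$$G_0(w)=c\int[\arg(w-t)-\beta]\,dH(t)+s\,(\mathsf{Im}[y]+\alpha).$$
The last term is at most $\beta(|y|+1)$ in absolute value. This tends to zero as $w\to b$, by dominated convergence, because $H$ has no atoms. Hence $G_0\to\pi c\,[1-H(b)]$.

Since $G_0$ is constant along the curve, (B.6) gives $H(b)=F(x_0)\in(0,1)$. That is, $b=q(x_0)\in(h_1,h_2)$.

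*Step 6: Values at $s=0$.* On $(h_1,h_2)$, the function $y$ has continuous boundary values, with $\mathsf{Im}[y(t+i0)]=-\pi c\,t\,h(t)<0$. So along the sequence of Step 5 we have $s\to0$ and $x\to b$, and the second integral in (B.4) tends to zero.

The path of the first integral can be lowered onto $[b,w_1]$, since the only singularity there is a logarithmic one at $h_2$. We have
$$P_1(u,y)=\frac{u^2(y-1)+\sigma\eta\,u\log y}{(u+\sigma)^2},\qquad\mathsf{Im}[\log y(t+i0)]=-\pi\xi(t).$$
Consequently
$$G_1\to\pi\int_b^\infty\frac{c\,t^2h(t)+\sigma\eta\,\xi(t)}{(t+\sigma)^2}\,dt.$$
This is $\pi c$ times the right-hand side of (B.2). By Step 4, it is at most $G_1(w(x_0))$. By (B.6), the latter is $\pi c$ times the left-hand side, because the events $\{q(X)>b\}$ and $\{X>x_0\}$ coincide almost surely.

Finally, $F'(X)>0$ almost surely and $q(X)$ has law $H$. So almost every $b\in(h_1,h_2)$ arises in this way. ■

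### B.3 Conclusion of the Proof

Let $\Gamma'=\gamma g'$. Then $\ell(t,d)=\Gamma(d)-\Gamma(t)+\gamma(t)[g(t)-g(d)]$. Since $q(X)$ and $T$ have the same law, Proposition B.1 gives
$$L(q)=\int_{h_1}^{h_2}g'(b)\,\mathbb E\big[\gamma(T)(\mathbb 1_{\{T>b\}}-\mathbb 1_{\{q(X)>b\}})\big]\,db\le\int_{h_1}^{h_2}g'(b)\Delta(b)\,db,$$
where
$$\Delta(b):=\int_b^\infty t\gamma'(t)\,dH(t)-\frac\eta c\int_b^\infty\gamma'(x)\xi(x)\,dx.$$
Lemma B.2 with $g\equiv1$ shows that $\Delta$ vanishes near zero. It is nondecreasing on $(0,h_1)$, hence nonnegative there, and it vanishes beyond $h_2$. Therefore $L(q)\le\int_0^\infty g'(b)\Delta(b)\,db$. By Fubini's theorem and Lemma B.2, this integral equals $B(\ell)$. ■

## C Proofs of the Remaining Results

### C.1 Proof of Theorem 4.2

*Rational losses.* Expanding (3.1) at $z=\infty$ and at $z=0$ gives
$$\begin{gathered}\mathbb E[X|T]=T,\qquad\mathbb E[X^2|T]=T^2+c\mu_1T,\qquad\mathbb E[X^3|T]=T^3+2c\mu_1T^2+c\,\mathbb E[X^2]\,T,\\ \mathbb E[X^{-1}|T]=\rho/T,\qquad\mathbb E[X^{-2}|T]=\rho^2/T^2+c\rho^3\mu_{-1}/T.\end{gathered} \tag{C.1}$$
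Consider the Frobenius, Weighted Frobenius, Symmetrized Stein, Inverse Frobenius, and Disutility losses. For each, $\ell(t,x)/(x-t)^2$ is a monomial. So $B(\ell)$ follows from (3.6), and $L(\mathrm{id})$ follows from (C.1). Together with Theorem 4.1, this gives the five corresponding rows.

*Minimum Variance.* Since $\mathbb E[1/q(X)]=\mu_{-1}$, the limiting loss of $\hat S$ equals its limiting Disutility loss divided by $\mu_{-1}^2$. This is at most $c\rho/\mu_{-1}$. By (C.1), the limiting loss of $S$ is
$$\frac{\rho^3\mu_{-1}}{(\rho\mu_{-1})^2}-\frac1{\mu_{-1}}=\frac{c\rho}{\mu_{-1}}.$$

*The family $\ell_a$.* Let $W$ be independent of $(X,T)$, with $\mathbb P(W\le\omega)=\omega/(1+\omega)$ for $\omega>0$. Put $V:=y(-TW)$. Since $y(-\omega)=1-c\,\mathbb P(TW>\omega)$, the variable $V$ is uniform on $[1-c,1]$.

Equation (A.3) says that, given $T$, the variables $XW$ and $TWV$ have the same law. For $0<|a|<1$, put $\kappa_a:=1/\mathbb E[W^a]=\sin(\pi a)/(\pi a)$. Then
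$$\mathbb E[(X/T)^a|T]=\kappa_a\mathbb E[W^aV^a|T],\qquad\mathbb E\log(X/T)=\mathbb E\log V. \tag{C.2}$$

Next, differentiate the standard integral
$$\int_0^\infty\frac{u^a\,du}{(x+u)(t+u)}=\frac{\pi}{\sin\pi a}\,\frac{x^a-t^a}{x-t}$$
with respect to $t$ at $t=1$. This gives
$$\kappa_a\mathbb E\Big[\frac{W^a}{x+W}\Big]=\frac1{x-1}-\frac{x^a-1}{a(x-1)^2}. \tag{C.3}$$
Subtracting (C.3) from its limit at $a=0$, and rescaling, we get
$$\mathbb E\Big[\frac{1-\kappa_aW^a}{x+tW}\Big]=\frac{a\,t\,\ell_a(t,x)}{(x-t)^2}.$$
By (3.5), $\log V=-\int\xi(x)(x+TW)^{-1}dx$. Hence $aB(\ell_a)=\mathbb E[(\kappa_aW^a-1)\log V]$. Combining this with (C.2),
$$L(\mathrm{id})-B(\ell_a)=\frac{\kappa_a}{a^2}\,\mathbb E\big[W^a(V^a-1-a\log V)\big]\ge0. \tag{C.4}$$

The left-hand side is continuous in $a\in[-1,1]$, so dominance holds on the whole interval. As $a\to0$, the right-hand side tends to $\frac12\mathbb E\log^2V$, which gives the Log-Euclidean row.

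As $a\to1$, we have $\kappa_a\to0$, while the expectation stays bounded because $1-V\le ch_2/(h_1W)$. Thus for Stein's loss
$$B(\ell_1)=L(\mathrm{id})=-\mathbb E\log V=1-\frac{\log\rho}{c\rho}.$$
The Inverse Stein row is the Symmetrized Stein row minus the Stein row.

*Fréchet.* At $a=1/2$, the right-hand side of (C.3) equals $(1+\sqrt x)^{-2}$. Together with (C.1) and (C.2), this gives
$$B(\ell)=\kappa_{1/2}\,\mathbb E[T\sqrt W(-\log V)],\qquad L(\mathrm{id})=2\kappa_{1/2}\,\mathbb E[T\sqrt W(1-\sqrt V)].$$
The ratio $-\log V/(1-\sqrt V)$ is largest at $V=1-c$, which proves (4.2). ■

### C.2 Proof of Theorem 4.3

*Part a.* We may take $\gamma$ increasing. It suffices to prove $L_\gamma(q)\le2\,\mathbb E[\gamma(T)-f(X)]^2$ for all continuous $f$, since these are dense in $L^2(F)$. By Section A.3, we may therefore take $H$ smooth.

We first show that $M(x):=\mathbb E[\gamma(T)|X=x]$ is nondecreasing on $\{F'>0\}$. For Stein's loss, order preservation goes back to Sheena and Takemura (1992).

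Outside a locally finite set, $d\log w(x)/d\log x=1/(1+wy'/y)$. Where $w(x)\in\mathbb C^+$, this has positive real part by (B.3). Where $w(x)$ is real, it equals $y/(1-D(w))>0$. Hence $|w(x)|$ is strictly increasing.

Take $x_1<x_2$ in $\{F'>0\}$, and put
$$\delta_k:=\frac{|w(x_k)|^2}{x_k},\qquad \pi_k(t):=\frac{ct^2}{|t-w(x_k)|^2}.$$
By Section A.1, both $\pi_k$ and $\theta(x_k,\cdot)=\delta_k\pi_k/t$ are probability densities with respect to $H$.

The function $ct^2(1/\pi_2-1/\pi_1)$ is affine in $t$ and positive at $t=0$. So $\pi_2-\pi_1$ changes sign once, from negative to positive, and $\pi_2$ is stochastically larger than $\pi_1$. Since $\int t^{-1}\pi_k\,dH=1/\delta_k$, it follows that $\delta_1\le\delta_2$. Consequently
$$\frac c{\theta(x_2,t)}-\frac c{\theta(x_1,t)}=\frac{x_2-x_1}t+\text{constant}-\Big(\frac1{\delta_1}-\frac1{\delta_2}\Big)t$$
is strictly decreasing in $t$. The same single-crossing argument gives $M(x_1)\le M(x_2)$.

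Now $\gamma(q(X))$ has the same law as $\gamma(T)$ and is comonotone with $M(X)$. The rearrangement inequality gives
$$\mathbb E[M(X)\gamma(q(X))]\ge\mathbb E[M(X)\gamma(T)]=\mathbb E[M(X)^2].$$
Therefore
$$L_\gamma(q)=2\,\mathbb E[\gamma(T)^2]-2\,\mathbb E[M(X)\gamma(q(X))]\le2\,\mathbb E[\gamma(T)^2]-2\,\mathbb E[M(X)^2]=2L_\gamma^*.$$

*Part b.* Let $H$ be uniform on $[1-\varepsilon,1+\varepsilon]$. Since $D(w(x))\le1$, every $t$ in this interval satisfies $|t-w(x)|\ge\sqrt c\,(1-\varepsilon)-2\varepsilon$. By (A.2), $\theta(x,t)/\theta(x,t')\to1$ uniformly as $\varepsilon\to0$. Since $\theta(x,\cdot)$ integrates to one, we can fix $\varepsilon$ and $\theta_0>K/2$ such that $\theta\ge\theta_0$ almost everywhere.

Given $\varphi$, choose $b$ close to one that is not an atom of $\varphi(X)$ and satisfies $\theta_0\min\{H(b),1-H(b)\}>K/4$. Let $\gamma_k(t):=1/(1+e^{-k(t-b)})$. As $k\to\infty$,
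$$L_{\gamma_k}(\varphi)\to\mathbb P\big(\mathbb 1_{\{T>b\}}\ne\mathbb 1_{\{\varphi(X)>b\}}\big)\ge\theta_0\min\{H(b),1-H(b)\}>K/4.$$
On the other hand, $L^*_{\gamma_k}\le\mathsf{Var}[\gamma_k(T)]\le1/4$. ■

### C.3 Proof of Proposition 5.1

By (A.2) and Minkowski's inequality,
$$\frac x{\varphi^*(x)}=c\int\Big|1+\frac t{w(x)-t}\Big|^2dH(t)\le(\sqrt c+1)^2\le4.$$
Let $\|\cdot\|$ denote the $L^2$ norm. By (C.1),
$$c\|X\|^2\le\mathbb E[X^3/T]-\mathbb E[X^2]=\mathbb E\Big[\frac X{\varphi^*(X)}\,X\,(X-\varphi^*(X))\Big]\le4\|X\|\,\|X-\varphi^*(X)\|.$$
Since $\|X\|^2\ge\mu_2$ and $\|X-T\|=\sqrt c\,\mu_1$, the triangle inequality gives
$$\|T-\varphi^*(X)\|\ge\frac c4\sqrt{\mu_2}-\sqrt c\,\mu_1.$$
Dividing by $\sqrt c\,\mu_1$ completes the proof. ■

### C.4 Proof of Proposition 5.2

Let $H$ be uniform on the points $t_k:=R^k$, $k=1,\dots,N$. Put $a_k:=1-c+ck/N$ and $c_k:=c/(Na_k)<1$.

Fix $k$ and $\omega>0$. Apply (A.3) at $\omega t_k$, average over $T$, and let $R\to\infty$. We obtain
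$$\mathbb E\Big[\frac\sigma{X/t_k+\sigma}\Big]\to\frac{k-1}N+\frac1N\,\frac\omega{1+\omega}\qquad\text{for }\sigma=a_k\,\omega\Big(1-\frac{c_k}{1+\omega}\Big).$$
Compare this with (A.3) for a population spectrum concentrated at one and a concentration ratio $c_k$, and let $X_k^\circ$ be the corresponding Marčenko-Pastur variable. The comparison identifies the limiting law of $X/t_k$ on $[0,\infty]$. It has mass $(k-1)/N$ at zero and mass $(N-k)/N$ at infinity, and the remaining mass $1/N$ is distributed as $a_kX_k^\circ$.

The event $\{q(X)=t_k\}$ is $\{(k-1)/N<F(X)\le k/N\}$. So, given this event, $X/t_k$ converges in law to $a_kX_k^\circ$. By (C.1),
$$\mathbb E\Big[\frac1{a_kX_k^\circ}\Big]=\frac1{a_k(1-c_k)}=\frac1{a_{k-1}}.$$

Since $|x/w(x)|\le2$, equation (3.2) gives $\theta(x,t)\ge cxt/(x+2t)^2$. For $j<k$, Fatou's lemma therefore yields
$$\liminf_{R\to\infty}\;\frac{t_k}{t_j}\,\mathbb P\big(T=t_j,\;q(X)=t_k\big)\ge\frac c{N^2a_{k-1}}. \tag{C.5}$$

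*Part a.* Stein's loss is nonnegative, and $\ell(t_j,t_k)\sim t_k/t_j$ for $j<k$. By (C.5),
$$\liminf_{R\to\infty}L(q)\ge\sum_{k=1}^N\frac{c(k-1)}{N^2a_{k-1}}\;\xrightarrow[N\to\infty]{}\;\int_0^1\frac{cu\,du}{1-c+cu}=1-\frac{\log\rho}{c\rho}=L(\mathrm{id}).$$
Theorem 4.2 gives the reverse inequality.

*Part b.* Take $N=2$. Under the Quadratic loss, (C.5) gives
$$\liminf_{R\to\infty}\frac{L(q)}R\ge\frac c{4(1-c/2)}.$$
By (C.1), $L(\mathrm{id})/R=c\mu_1\mu_{-1}/R\to c/4$. ■
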